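# Exact minimax constants for set estimation under a rolling condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$ be a compact set with a ball of radius $r$ rolling freely on both sides of its boundary. The $r$-convex hull of a random sample is known to approximate $S$ and $\partial S$ at the rate $(\log n/n)^{2/(d+1)}$ in the Hausdorff metric. We find the exact minimax constant for this problem in every dimension $d\ge2$, and we attain it with an estimator which, like the hull, requires only the value of $r$. We also find the exact constant of the hull. It is always more than twice the optimal one, and the ratio tends to four as $d\to\infty$. Finally, we determine in closed form the best constant compatible with the optimal rate for the distance in measure.

**Résumé**

Soit $S\subset\mathbb R^d$ un compact tel qu'une boule de rayon $r$ roule librement des deux côtés de sa frontière. Nous déterminons la constante minimax exacte pour l'estimation de $S$ et de $\partial S$ en distance de Hausdorff, et nous l'atteignons par un estimateur qui ne requiert que la valeur de $r$. La constante de l'enveloppe $r$-convexe est plus de deux fois plus grande. Nous calculons aussi la meilleure constante compatible avec la vitesse optimale pour la distance en mesure.

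## 1. Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be independent observations from a distribution $P_X$ on $\mathbb R^d$, $d\ge 2$, whose compact support $S$ is to be reconstructed. The error of an estimator $T$ is usually measured by the Hausdorff distance $d_H(T,S)$, by the distance between boundaries $d_H(\partial T,\partial S)$, or by the distance in measure $d_\mu(T,S)=\mu(T\triangle S)$, where $\mu$ is Lebesgue measure.

For smooth convex sets, Dümbgen and Walther [5] obtained the Hausdorff rate $(\log n/n)^{2/(d+1)}$ for the convex hull. Rodríguez Casal [16] removed convexity by using the $r$-convex hull $H_n$, the complement of the union of all open balls of radius $r$ that contain no observation. His main result [16, Theorem 3] assumes that a ball of radius $r$ rolls freely inside and outside $S$, and that the density is bounded away from zero on $S$. It states that, almost surely,

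$$d_H(H_n,S),\quad d_H(\partial H_n,\partial S),\quad d_\mu(H_n,S)\quad\text{are}\quad O\big((\log n/n)^{2/(d+1)}\big).\tag{1}$$

Later work on this problem has concentrated on rates. Pateiro-López and Rodríguez-Casal [14] in the plane, and Arias-Castro, Pateiro-López and Rodríguez-Casal [2] in general, proved that $E\,d_\mu(H_n,S)=O(n^{-2/(d+1)})$. This is the optimal order for boundaries of this smoothness (Mammen and Tsybakov [12]). Rodríguez-Casal and Saavedra-Nieves [17] selected $r$ from the data. Aamari, Aaron and Levrard [1] extended the Hausdorff rates in (1) to manifolds with boundary, with lower bounds matching up to logarithms; see also Korostelev and Tsybakov [10].

Much less is known about constants. For convex hulls, exact Hausdorff asymptotics were found by Bräker, Hsing and Bingham [3] in the plane, and by Glasauer and Schneider [7] for points drawn on the boundary. The overview in [15] also reports work of Calka and Yukich in higher dimensions. These results describe one estimator and do not address its optimality. The closest optimality result that we know is due to Korostelev, Simar and Tsybakov [9], who obtained an asymptotically efficient estimator of a monotone boundary in the plane.

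We improve (1) in three ways.

1. Under exactly the hypotheses of (1), we construct an estimator that attains the exact minimax constant for both Hausdorff distances. It does not use the lower bound on the density.
2. We compute the constant of $H_n$. In the worst case it is between two and four times the minimax constant. For uniform samples, the new estimator is asymptotically strictly better than $H_n$ on every set of the model.
3. No estimator can have both the minimax constant for the boundary and the optimal rate in measure. We find the best constant compatible with that rate, and a second estimator which improves all three conclusions of (1) at once.

Several ideas are borrowed. The link between sup-norm minimax constants and optimal recovery comes from the work of Korostelev [8] and Donoho [4] on Gaussian models. Compactly supported, infinitely oscillating extremal functions go back to Fuller [6] and were used in statistics by Leonov [11]. Convolving an indicator and thresholding the result is the basic step of [13]. Lemma 1 is a variant of the method of unavoidable families of [2,14], and sample splitting was used in [2] to estimate the total volume missed by the hull.

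Section 2 introduces the model and the constants. Section 3 describes the estimators, Section 4 states the results, and Section 5 contains the proofs.

## 2. Notation and preliminary results

Put $k=d-1$. We write $B(x,\rho)$ and $\mathring B(x,\rho)$ for closed and open balls, $\omega_j$ for the volume of the unit ball of $\mathbb R^j$, and $\phi_\pm$ for the positive and negative parts of $\phi$. An estimator is a measurable function of the sample whose values are nonempty compact sets. We abbreviate

$$\Delta(T,S)=\max\{d_H(T,S),\,d_H(\partial T,\partial S)\}.$$

**Definition 1.** The class $\mathcal S_r$ consists of the nonempty compact sets $S$ whose boundary is a $C^1$ hypersurface, with outer unit normal $\eta$, such that

$$B(s-r\eta(s),r)\subset S,\qquad \mathring B(s+r\eta(s),r)\subset S^c,\qquad s\in\partial S.\tag{2}$$

For $a>0$, $\mathcal P(r,a)$ is the class of distributions with support $S\in\mathcal S_r$ and a density $f\ge a$ almost everywhere on $S$.

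Equivalent forms of (2) are given by Walther [18]. The hypotheses of (1) say that $P_X\in\mathcal P(r,a)$ for some $a>0$.

To a volume $v>0$ we attach a width and a height,

$$\ell(v)=(rv/2)^{1/(d+1)},\qquad t(v)=2\ell(v)^2/r,\qquad\text{so that}\quad t(v)\ell(v)^k=v.$$

Errors will be measured in the unit $t_n$, where

$$v_n=\frac{d-1}{d+1}\,\frac{\log n}{an},\qquad \ell_n=\ell(v_n),\qquad t_n=t(v_n)=\Big(\frac2r\Big)^{\frac{d-1}{d+1}}v_n^{\frac2{d+1}}.$$

Let $\Phi$ be the set of $C^1$ functions $\phi$ on $[0,\infty)$ such that $\phi'(0)=0$ and $\phi'$ is $1$-Lipschitz. Let $m(d\rho)=k\omega_k\rho^{k-1}d\rho$. The minimax constant is governed by

$$K_d=\sup\Big\{\phi(0):\ \phi\in\Phi,\ \int\phi_+\,dm\le1,\ \int\phi_-\,dm\le1\Big\}.\tag{3}$$

Two explicit constants will also appear:

$$K_d^0=\frac12\Big(\frac{d+1}{\omega_{d-1}}\Big)^{\frac2{d+1}},\qquad K_d^+=\Big(\frac{d(d+1)}{(2^{d+1}-2)\,\omega_{d-1}}\Big)^{\frac2{d+1}}.$$

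The first comes from the volume of a paraboloid. For $h,\lambda_i>0$,

$$\int_{\mathbb R^k}\Big(h-\frac12\sum_i\lambda_i\zeta_i^2\Big)_+d\zeta=\Big(\frac h{K_d^0}\Big)^{\frac{d+1}2}\prod_i\lambda_i^{-1/2}.\tag{4}$$

The second is the value at zero of the nonnegative function

$$\psi(\rho)=\tfrac12(2L-\rho)_+^2-(L-\rho)_+^2,\qquad L=(K_d^+)^{1/2},\tag{5}$$

which belongs to $\Phi$ and satisfies $\int\psi\,dm=1$.

**Definition 2.** Let $\alpha,\beta>0$. A *kernel with bounds* $(\alpha,\beta)$ is a Borel function $w$ on $[0,\infty)$, with bounded support, such that $-\beta\le w\le\alpha$ and $\int w\,dm=1$. Its *bias* is $b(w)=\sup_{\phi\in\Phi}|\phi(0)-\int w\phi\,dm|$.

With $W(s)=\int(\rho-s)_+w(\rho)\,m(d\rho)$, Taylor's formula gives

$$\phi(0)-\int w\phi\,dm=-\int_0^\infty W\phi''\,ds,\qquad b(w)=\int_0^\infty|W|\,ds.\tag{6}$$

**Proposition 1.**

(a) *The supremum (3) is attained by a compactly supported function $\phi^*$. There is a kernel $w^*$, with bounds $(\alpha^*,\beta^*)$, such that $b(w^*)+\alpha^*+\beta^*\le K_d$.*

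(b) *For each $\epsilon>0$ there is a kernel $w_\epsilon$, with bounds $(\alpha_\epsilon,\beta_\epsilon)$, such that $b(w_\epsilon)+\alpha_\epsilon\le K_d^++\epsilon/3$.*

(c) *We have $K_d^0/2<K_d^+\le K_d<K_d^0$, and $K_d/K_d^0\to1/2$ as $d\to\infty$.*

(d) *In the plane $K_2=0.6546\ldots$, while $K_2^0=0.6551\ldots$ and $K_2^+=0.6299\ldots$*

The proof gives $w_\epsilon$ explicitly in all dimensions, and $w^*$ and $K_d$ explicitly for $d=2$.

## 3. The estimators

The hull lies inside $S$, and its largest errors occur in rare hollows along the boundary. We fill these by smoothing its indicator. For a kernel $w$, a volume $v$ and constants $\tau,\gamma$, let

$$F_n(x)=\frac1v\int_{\mathbb R^d}w\Big(\frac{\|y-x\|}{\ell(v)}\Big)\Big(\mathbf 1_{H_n}(y)-\frac12\Big)dy,$$

and consider the compact set

$$H_n\cup\{x:\ d(x,H_n)\le\gamma\,t(v),\ F_n(x)\ge\tau\}.\tag{7}$$

We use two choices of the parameters:

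- $\widehat S_n(v)$ is the set (7) with $w=w^*$, $\tau=(\beta^*-\alpha^*)/2$ and $\gamma=K_d^0$.
- $\widetilde S_{n,\epsilon}(v)$ is the set (7) with $w=w_\epsilon$, $\tau=b(w_\epsilon)/2+\epsilon/3$ and $\gamma=K_d^+$.

The right value of $v$ is the volume of the largest hollow. It can be observed, because the largest hollow of a slightly earlier hull is almost filled by the most recent observations. Put

$$n_j=\lfloor\exp(j^{2/3})\rfloor,\qquad \rho_n=\Big(\frac{\log n}n\Big)^{\frac1{d+1}}\log\log n,\qquad u_n=\frac{\log n}{n\log\log n}.$$

For $n_j\le n<n_{j+1}$ let $N=n_{j-1}$, so that $N/n\to1$, and define

$$\hat v_n=u_N+\sup_{x\in\mathbb R^d}\mu\big((H_n\setminus H_N)\cap B(x,\rho_N)\big).\tag{8}$$

The estimators are $\widehat S_n=\widehat S_n(\hat v_n)$ and $\widetilde S_{n,\epsilon}=\widetilde S_{n,\epsilon}(\hat v_n)$. For the first few $n$, where (8) is undefined or $u_N\le0$, take $H_n$. Neither estimator depends on $a$. The tuning sequences are chosen for the asymptotic theory, and we make no claim about moderate sample sizes.

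## 4. Main results

The first theorem is the central one. The condition $a\omega_dr^d<1$ in its second part only excludes the cases where the model is empty or contains nothing but balls of radius $r$.

**Theorem 1.** *Let $d\ge2$ and $r,a>0$.*

(a) *For every $P_X\in\mathcal P(r,a)$, with probability one,*

$$\limsup_{n\to\infty}\frac{\Delta(\widehat S_n,S)}{t_n}\le\frac{K_d}2\qquad\text{and}\qquad d_\mu(\widehat S_n,S)=O(t_n).$$

*Moreover, $\sup_{\mathcal P(r,a)}E\min\{\Delta(\widehat S_n,S),r\}\le(K_d/2+o(1))\,t_n$.*

(b) *Assume $a\omega_dr^d<1$. Let $\mathcal L(T,S)$ be any one of $d_H(T,S)$, $d_H(\partial T,\partial S)$ and $\Delta(T,S)$. For every sequence of estimators $T_n$ and every $h<K_d/2$,*

$$\inf_{\mathcal P(r,a)}P\big(\mathcal L(T_n,S)\le ht_n\big)\to0.$$

*Consequently*

$$\lim_{n\to\infty}\ \frac1{t_n}\,\inf_{T_n}\ \sup_{\mathcal P(r,a)}E\min\{\mathcal L(T_n,S),r\}=\frac{K_d}2,$$

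*and $\widehat S_n$ attains this limit for all such $a$ simultaneously.*

**Remark 1.** The loss is truncated only because the components of $S$ may be arbitrarily far apart. The proof also gives an observable error bound: for each $\epsilon>0$, the probability that $\Delta(\widehat S_n,S)\le(K_d/2+\epsilon)\,t(\hat v_n)$ tends to one uniformly on $\mathcal P(r,a)$.

To measure the gain we need the sharp form of (1).

**Theorem 2.** *Let $P_X\in\mathcal P(r,a)$. With probability one, $d_H(H_n,S)=d_H(\partial H_n,\partial S)$ for large $n$, and the following statements hold.*

(a) $\limsup\Delta(H_n,S)/t_n\le K_d^0$.

(b) *Suppose that $f$ is continuous on $S$ and that $\partial S$ is $C^2$, with principal curvatures $\kappa_i$ (positive for a ball). Then*

$$\lim_{n\to\infty}\Big(\frac n{\log n}\Big)^{\frac2{d+1}}\Delta(H_n,S)=\frac12\max_{s\in\partial S}\Bigg(\frac{d-1}{\omega_{d-1}f(s)}\prod_{i=1}^{d-1}\Big(\kappa_i(s)+\frac1r\Big)^{1/2}\Bigg)^{\frac2{d+1}}.$$

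(c) *If $P_X$ is uniform on any $S\in\mathcal S_r$ and $a=1/\mu(S)$, then $\liminf\Delta(H_n,S)/t_n\ge2^{-(d-1)/(d+1)}K_d^0$.*

**Remark 2.** By (b), the bound in (a) is attained by a ball of radius $r$ with a continuous density equal to $a$ on the boundary. Thus the worst-case constant of the hull is $2K_d^0/K_d$ times the minimax constant. By Proposition 1 this factor lies strictly between 2 and 4 and tends to 4. Dilating $H_n$ by $K_d^0t_n/2$ gives the constant $K_d^0/2$. That is within $0.1\%$ of the optimum in the plane, but it is never optimal, and in high dimension it loses a factor close to 2.

**Remark 3.** The gain is not confined to the worst case. For a uniform sample on any $S\in\mathcal S_r$, Theorems 1(a) and 2(c) give, almost surely,

$$\limsup_{n\to\infty}\frac{\Delta(\widehat S_n,S)}{\Delta(H_n,S)}\le2^{-2/(d+1)}\frac{K_d}{K_d^0}<1.$$

The last theorem brings in the distance in measure.

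**Theorem 3.**

(a) *Fix $\epsilon>0$. For every $P_X\in\mathcal P(r,a)$, with probability one,*

$$\limsup_{n\to\infty}\frac{\Delta(\widetilde S_{n,\epsilon},S)}{t_n}\le K_d^++\epsilon\qquad\text{and}\qquad d_\mu(\widetilde S_{n,\epsilon},S)=O\big(n^{-2/(d+1)}\big).$$

*The same bounds hold for $E\min\{\Delta(\widetilde S_{n,\epsilon},S),r\}$ and $E\,d_\mu(\widetilde S_{n,\epsilon},S)$, uniformly on $\mathcal P(r,a)$.*

(b) *Assume $a\omega_dr^d<1$. If $\sup_{\mathcal P(r,a)}E\,d_\mu(T_n,S)=o(t_n)$, then for every $h<K_d^+$,*

$$\inf_{\mathcal P(r,a)}P\big(d_H(\partial T_n,\partial S)\le ht_n\big)\to0.$$

**Remark 4.** Since $K_d/2<K_d^+<K_d^0$, an estimator with the minimax boundary constant cannot have maximal risk $o(t_n)$ in measure. For small $\epsilon$, the estimator $\widetilde S_{n,\epsilon}$ has a smaller worst-case constant than $H_n$ for both Hausdorff distances, and its rate in measure has no logarithm.

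## 5. Proofs

The idea is the following. At horizontal scale $\ell_n$ and vertical scale $t_n$, the boundary is a graph whose second derivative is bounded by $1/2$. There are about $\ell_n^{-k}$ places along it, so a region of volume slightly below $v_n$ may be empty somewhere, while a larger one will not be. Two boundaries can therefore be confused when each of the two one-sided regions between them has volume less than $v_n$. This leads to (3), and the kernel $w^*$ solves the dual problem.

We first prove Proposition 1. The upper bounds then follow from a probabilistic statement (Proposition 2) and a deterministic one (Proposition 3).

We drop the subscript $d$ from $K_d,K_d^0,K_d^+$. The letters $c,C$ denote positive constants depending only on $d,r,a$ and on parameters that have been fixed, such as $\epsilon$. Except in the proof of Theorem 2, all estimates are uniform on $\mathcal P(r,a)$.

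**Proof.** (Proposition 1) For $\phi\in\Phi$ put $u=u(\rho)=|\phi(\rho)|^{1/2}+|\phi'(\rho)|$. We use two facts.

(i) There is an absolute $c_1>0$ with $\int_\rho^{\rho+u}|\phi(s)|\,ds\ge c_1u^3$. By scaling we may take $u=1$. If no such constant existed, the Arzelà–Ascoli theorem would give a $C^1$ function vanishing on $[0,1]$ with $u(0)=1$, which is absurd.

(ii) The restriction of $\phi$ to $[0,\rho]$ has an extension in $\Phi$ which is bounded by $7u^2$ beyond $\rho$ and vanishes beyond $\rho+6u$. The cubic Hermite interpolant on $[\rho,\rho+6u]$ provides it.

*Existence and inequalities.* Since $\phi(\rho)\ge\phi(0)-\rho^2/2$, formula (4) gives $K\le K^0$. The function $\psi$ gives $K\ge K^+$, and the explicit formulas give $K^+>K^0/2$. A maximizer $\phi^*$ exists by the Arzelà–Ascoli theorem and Fatou's lemma.

Let $\rho_*=\sqrt{2K^0}$. If $K=K^0$, then $\phi^*=K^0-\rho^2/2$ on $[0,\rho_*]$. It follows that $\phi^*(\rho_*+s)\le-(\rho_*s-s^2/2)$ for $0\le s\le2\rho_*$. This negative arch has twice the area of the positive part, and the density of $m$ is nondecreasing. Hence $\int\phi_-^*\,dm\ge2$, a contradiction. So $K<K^0$.

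*Multipliers.* Replace the two bounds $1$ in (3) by $x,y>0$. The supremum is then a finite, concave, nondecreasing function of $(x,y)$. Let $(\alpha,\beta)$ be a supergradient at $(1,1)$. Then $\alpha,\beta\ge0$, and every $m$-integrable $\phi\in\Phi$ satisfies

$$\Lambda(\phi):=\phi(0)-\int(\alpha\phi_++\beta\phi_-)\,dm\le K-\alpha-\beta,$$

with equality for $\phi^*$. Testing with $\lambda^2\psi(\cdot/\lambda)$ for large $\lambda$ shows that $\alpha>0$. Next, extend $K^0-\rho^2/2$ beyond $\rho_*$ by (ii). The added cubic is nonpositive, so $\beta=0$ would imply $K^0\le K$. Hence $\beta>0$.

*Compact support.* Let $I(\rho)=\int_\rho^\infty|\phi^*|\,dm\le2$, and let $u$ refer to $\phi^*$. For $\rho\ge1$, (i) gives

$$I(\rho)-I(\rho+u)\ge cu^3\rho^{k-1},\qquad\text{so that}\quad u\le CI(\rho)^{1/3}\le C.$$

Comparing $\Lambda(\phi^*)$ with the value of $\Lambda$ at the extension (ii) gives $I(\rho)\le Cu^3\rho^{k-1}$. Therefore $I(\rho+u)\le(1-c)I(\rho)$. Under the iteration $\rho\mapsto\rho+u(\rho)$, the values of $I$ decay geometrically and the steps are summable. Thus $\phi^*=0$ on some half-line $[R,\infty)$.

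*The kernel.* Define $\Lambda_R$ like $\Lambda$, with the integral restricted to $[0,R]$. Given $\phi\in\Phi$ and $0<\lambda<1$, the function $\phi_\lambda=(1-\lambda)\phi^*+\lambda\phi$ has $u(R)=O(\lambda^{1/2})$. By concavity and (ii),

$$(1-\lambda)\Lambda(\phi^*)+\lambda\Lambda_R(\phi)\le\Lambda_R(\phi_\lambda)\le\Lambda(\phi^*)+O(\lambda^{3/2}).$$

Letting $\lambda\to0$ gives $\Lambda_R\le K-\alpha-\beta$ on all of $\Phi$.

Now $\Lambda_R(\phi)$ is the minimum of $\phi(0)-\int w\phi\,dm$ over the convex, weak-star compact set $\{w\in L^\infty[0,R]:-\beta\le w\le\alpha\}$. This expression is affine in each variable and continuous in $w$. By the minimax theorem, a single $w^*$ satisfies

$$\phi(0)-\int w^*\phi\,dm\le K-\alpha-\beta\qquad\text{for all }\phi\in\Phi.$$

As $\Phi$ contains the constants, $\int w^*dm=1$. As $\Phi=-\Phi$, part (a) follows.

*Part (b).* Let $\alpha=2K^+/(d+1)$, so that $\alpha\,m[0,2L]=d2^{d-1}/(2^d-1)>1$. Take $w=\alpha$ on $[0,2L]$, $w=-\beta$ on $(2L,2L+\delta]$ and $w=0$ elsewhere, with $\beta>0$ determined by $\int w\,dm=1$. As $\delta\to0$, the function $W$ of (6) converges uniformly to a function $W_0$ which vanishes beyond $2L$ and satisfies

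$$W_0(s)=2L-s-\alpha\int_s^{2L}\omega_k\rho^k\,d\rho,\qquad0\le s\le2L.$$

On $[0,2L]$ this function is convex, and it vanishes at $L$ and $2L$. Hence $|W_0|=-W_0\psi''$ almost everywhere. By (6), $-\int W\psi''=K^+-\alpha$ for every $\delta$. Therefore $b(w)\to K^+-\alpha$, which proves (b).

*The limit in (c).* Apply (i) to $\phi^*$ at $\rho_*$. Since $\omega_k\rho_*^{d+1}=d+1$, we get $(u/\rho_*)^3\le2/(c_1(d^2-1))\to0$. On $[0,\rho_*]$ we have $|(\phi^*)'(s)|\le\min\{s,\rho_*+u-s\}$. Thus

$$K\le u^2+(\rho_*+u)^2/4=(1+o(1))K^0/2.$$

*Part (d).* Here $m=2\,d\rho$. For $0<p<1$ put $s_p=\sqrt{1+p}$. Let $\phi_p(s)$ equal $1-s^2/2$ on $[0,s_p]$ and $-p+(2s_p-s)^2/2$ on $[s_p,2s_p]$. For $\alpha,\beta>0$ and $s\in[0,2s_p]$ put

$$W_{p,\alpha,\beta}(s)=\frac\alpha2(s-s_p)\Big(s-\frac2{s_p}\Big)-\frac{\alpha+\beta}2\big(s-2s_p+\sqrt{2p}\big)_+^2.$$

Its second derivative is $\alpha$ where $\phi_p>0$ and $-\beta$ where $\phi_p<0$. Its end values are $\alpha$ and $-\beta p$. Define

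$$G_1(p)=\frac{1+3p}{\sqrt{p(1+p)}}-2\sqrt2>0,\qquad G_2(p)=\frac{3+p}{\sqrt{1+p}}+2\sqrt2\ge4\sqrt2,$$

and choose $p,q\in(0,1)$, with $q<10^{-6}$, such that

$$(1-p)^2(1+p)=p^3(1-q)^2(1+q),\qquad G_1(p)G_1(q)=G_2(p)G_2(q).\tag{9}$$

Such a pair exists. The first equation defines a continuous function $p(q)$ with $|p(q)-(\sqrt5-1)/2|\le q$. Along it, $G_1(p)G_1(q)$ tends to infinity as $q\to0$ and is less than $26$ at $q=10^{-6}$, whereas $G_2(p)G_2(q)$ is bounded and at least $32$.

By (9) we can take $\alpha,\beta$ with $\alpha G_1(p)=\beta G_2(q)$ and $\beta G_1(q)=\alpha G_2(p)$. Follow the pair $(\phi_p,W_{p,\alpha,\beta})$ by the pair $-p\,(\phi_q,W_{q,\beta,\alpha})(\cdot/\sqrt p)$. Repeat this cycle indefinitely, each time multiplying heights by $pq$ and lengths by $\sqrt{pq}$, and extend by zero. The two conditions on $\alpha,\beta$ say exactly that the derivatives match at the junctions. We obtain compactly supported $C^1$ functions $\phi\in\Phi$ and $W$.

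The first piece of $W$ is positive on $[0,s_p)$ and zero at $s_p$. It is negative on $(s_p,2s_p]$, because it is first convex and then concave, and ends with a negative value and a positive slope. The same reasoning applies to the other pieces, so $|W|=-W\phi''$ almost everywhere.

Scale $(\alpha,\beta)$ so that $W'(0)=-1$. Then $w=W''/2$ is a kernel with bounds $(\alpha/2,\beta/2)$, and by (6) the function $\phi$ maximizes $\chi(0)-\int w\chi\,dm$ over $\chi\in\Phi$. The first equation in (9) says that $\int\phi\,dm=0$, so

$$\int\phi_+\,dm=\int\phi_-\,dm=I_2:=2\,\frac{(1-p)\sqrt{1+p}+\frac{2\sqrt2}3p^{3/2}(1+q^{3/2})}{1-(pq)^{3/2}}.$$

If $\chi\in\Phi$ and $\int\chi_\pm\,dm\le I_2$, then $\int w\chi\,dm\le\int w\phi\,dm$, and therefore $\chi(0)\le\phi(0)=1$. By scaling, $K_2=I_2^{-2/3}$, and the rescaled $w$ can serve as $w^*$. The bounds on $p$ and $q$ give $1.8878<I_2<1.8880$, which proves (d). $\square$

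We next record the geometry that will be needed. Let $\sigma(x)=d(x,S^c)-d(x,S)$ be the signed depth of $x$. It is $1$-Lipschitz.

**(G1)** By (2), $\sigma(s-u\eta(s))=u$ for $s\in\partial S$ and $|u|\le r$, and every point with $|\sigma|\le r$ has this form. In particular, if $\sigma(x)\ge\delta$ with $0\le\delta\le r$, there is a ball $B(o,r)\subset S$ with $\|x-o\|\le r-\delta$. Also, for compact $A$ and $0\le u<r$,

$$\{\sigma>u\}\subset A\subset\{\sigma\ge-u\}\quad\Longrightarrow\quad\Delta(A,S)\le u.\tag{10}$$

Indeed, $\partial A\subset\{|\sigma|\le u\}$, and every segment $[s-u\eta(s),s+u\eta(s)]$ starts in $A$ and meets $\partial A$.

**(G2)** The normal $\eta$ is $1/r$-Lipschitz [18]. By the *chart at* $s\in\partial S$ we mean orthonormal coordinates $(z,\xi)\in\mathbb R^k\times\mathbb R$ with origin $s$ and last basis vector $e_d=\eta(s)$. In the cylinder $\|z\|,|\xi|\le r/4$, the boundary lies between the two balls (2) and its normal points upwards. So there $S=\{\xi\le g(z)\}$, with $g(0)=0$ and $\nabla g(0)=0$. Since $\nabla g=-(\eta_1,\dots,\eta_k)/\eta_d$, the Lipschitz constant of $\nabla g$ on $\|z\|\le\rho$ is at most $(1+C\rho^2)/r$.

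**(G3)** Every ball of radius $r/32$ centred on $\partial S$ has probability at least $c$. Hence boundedly many balls of radius $r/16$ centred on $\partial S$ cover it. Working in the corresponding charts, we see that $\partial S$ is covered by $C\rho^{-k}$ balls of radius $\rho\le r$ centred on it. We also get, for $\delta\le r$ and all $x,\rho$,

$$\mu\{|\sigma|\le\delta\}\le C\delta,\qquad\mu\big(\{|\sigma|\le\delta\}\cap B(x,\rho)\big)\le C\delta\rho^k.\tag{11}$$

Call a set *empty* if it contains no point of $\mathcal X_n$. We have $H_n\subset S$. Define

$$D_n=\sup_{x\notin H_n}\sigma(x),\qquad V_n(x,\rho)=\mu\big((S\setminus H_n)\cap B(x,\rho)\big),\qquad V_n(\rho)=\max_xV_n(x,\rho).$$

These quantities are nonincreasing in $n$. On a ball $\mathring B(y,r)$ with $\sigma(y)\ge-r$, the supremum of $\sigma$ lies between $\min\{r,r+\sigma(y)\}$ and $r+\sigma(y)$. Moreover, for $0<\delta\le r$, the ball $\mathring B(s+(r-\delta)\eta(s),r)$ contains $\mathring B(s,\delta)$. Together with (10), this shows that if $D_n<r$, then

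$$d_H(H_n,S)=d_H(\partial H_n,\partial S)=D_n=\sup\{r+\sigma(y):\ \mathring B(y,r)\text{ is empty}\}.\tag{12}$$

**Lemma 1.** *There is $C_0$ such that $P(D_n>C_0t_n)\le1/n$ for large $n$. Furthermore, $\mu(S\setminus H_n)=O(n^{-2/(d+1)})$ both in mean and almost surely.*

**Proof.** Let $0<\delta\le\delta_0:=r/(2d)$ and $\sigma(x)\ge\delta$. Take $o$ as in (G1), and choose orthonormal axes with the last one along $x-o$. Put $\lambda^2=r/(32d)$. The points $x+q$ with

$$\lambda\sqrt\delta\le|q_i|\le2\lambda\sqrt\delta\quad(i<d),\qquad\delta/4\le|q_d|\le\delta/2$$

form $2^d$ boxes, each of volume $c\delta^{(d+1)/2}$. They lie in $\{\sigma\ge\delta/4\}$, since

$$\|x+q-o\|^2\le(r-\delta/2)^2+r\delta/8\le(r-\delta/4)^2.$$

An open ball of radius $r$ containing $x$ contains $\mathring B(x+re/2,r/2)$ for some unit vector $e$. On the box whose signs agree with those of $e$, we have $\|q\|^2<r\delta/4\le r\langle q,e\rangle$. So that box lies in the ball. It follows that

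$$P(x\notin H_n)\le2^d\exp(-cn\delta^{(d+1)/2}).$$

It also follows that $\{\sigma\ge\delta/4\}\setminus H_n$ contains a box whenever $D_n>\delta$. By Fubini's theorem and Markov's inequality,

$$P(D_n>\delta)\le C\delta^{-(d+1)/2}\exp(-cn\delta^{(d+1)/2}).$$

This proves the first assertion.

For $x\in S$ now use the boxes with $\delta=\delta(x)=\min\{\sigma(x),\delta_0\}$, choosing the axes measurably. Let $Z$ be the integral over $x\in S$ of the number of empty boxes of $x$. Then $\mu(S\setminus H_n)\le Z$, and (11) gives $EZ\le Cn^{-2/(d+1)}$.

The events that two disjoint sets are empty have nonpositive covariance. If a box of $x'$ meets a box of $x$ and $\delta(x')\le\delta(x)$, then by (11) $x'$ lies in a set of volume at most $C\delta(x)^{(d+1)/2}$. Hence

$$\operatorname{Var}Z\le C\int_S\delta(x)^{(d+1)/2}\exp\big(-cn\delta(x)^{(d+1)/2}\big)dx\le Cn^{-1-2/(d+1)}.$$

Chebyshev's inequality gives $P(Z>Cn^{-2/(d+1)})\le Cn^{-k/(d+1)}$. The almost sure bound follows from the Borel–Cantelli lemma along $(n_j)$ and monotonicity. $\square$

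The next lemma controls the volume missed in a small ball, with the exact coefficient in the exponent.

**Lemma 2.** *Let $\rho>0$ be small, $0<\lambda<1$, $u>0$ and $0\le N<n$. If $f\ge a'$ almost everywhere on $S\cap B(x,\rho)$, then*

$$P\big(D_n\le\rho^2,\ V_n(x,\rho)>u+\lambda\rho^{d+1}\ \big|\ X_1,\dots,X_N\big)\le\exp\big(C\lambda^{-d}-(n-N)a'u\big).$$

**Proof.** We may assume that $B(x,\rho)$ meets $\{0\le\sigma\le\rho^2\}$. Then $B(x,\rho)\subset B(s,3\rho)$ for some $s\in\partial S$, and we work in the chart at $s$. Suppose $D_n\le\rho^2$, and let $E=(S\setminus H_n)\cap B(x,\rho)$. This set lies in the slab $\|z\|\le3\rho$, $|\xi|\le C\rho^2$.

Let $p=s'-\sigma(p)\eta(s')\in E$, and let $\mathring B(y,r)$ be an empty ball containing $p$. Put $o=s'-r\eta(s')$. By (12), $\|y-o\|\ge\sigma(o)-\sigma(y)\ge2r-\rho^2$. The parallelogram law gives

$$\|(y-p)-(p-o)\|^2\le4r^2-(2r-\rho^2)^2\le4r\rho^2.$$

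Since $p-o=(r-\sigma(p))\eta(s')$, we obtain $\|y-p-re_d\|\le C\rho$.

Tile space by boxes with horizontal sides $\lambda\rho$ and height $\lambda\rho^2$. At most $C\lambda^{-d}$ of them meet the slab. Raise the box containing $p$ by $A\lambda\rho^2$. A point $p+q$ of the raised box, with $q=(z,\xi)$, has $\|z\|\le\sqrt k\lambda\rho$ and $|\xi-A\lambda\rho^2|\le\lambda\rho^2$. If $A$ is a large constant and then $\rho$ is small enough,

$$\|p+q-y\|^2-\|p-y\|^2=\|q\|^2-2\langle q,y-p\rangle\le C\lambda\rho^2-r\xi\le0.$$

So the raised box is empty.

Raise all boxes that meet $E$, and let $U$ be the intersection of their union with $S\cap B(x,\rho)$. The set $U$ is empty, and it contains $(E+A\lambda\rho^2e_d)\cap S\cap B(x,\rho)$. Vertical lines meet $S\cap B(x,\rho)$ in intervals, so

$$\mu(U)\ge\mu(E)-A\omega_k\lambda\rho^{d+1}.$$

Moreover, $U$ belongs to a nonrandom family of at most $\exp(C\lambda^{-d})$ sets. A member of volume at least $u$ misses $X_{N+1},\dots,X_n$ with probability at most $e^{-(n-N)a'u}$. A union bound, with $\lambda$ divided by a constant, finishes the proof. $\square$

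Put $\pi_n=\exp(-(\log n)^{1/3})$, and note that $\sum_j\pi_{n_j}<\infty$. Let $a_n(x)\in[a,\infty]$ be the essential infimum of $f$ on $S\cap B(x,7\rho_n)$.

**Proposition 2.** *Fix $\epsilon>0$.*

(a) *For large $n$, with probability at least $1-\pi_n$,*

$$V_n(x,\rho_n)\le\big(a/a_n(x)+\epsilon\big)v_n\qquad\text{for all }x.$$

(b) *For large $j$ and $N=n_{j-1}$, with probability at least $1-2\pi_N$,*

$$V_n(\rho_N)\le\hat v_n\le(1+\epsilon)v_n\qquad\text{for all }n_j\le n<n_{j+1}.$$

**Proof.** (a) By Lemma 1, $D_n\le\rho_n^2$ except with probability $1/n$. Cover $\partial S$ by at most $Cn^{k/(d+1)}$ balls $B(s_i,\rho_n)$ with $s_i\in\partial S$. If $B(x,\rho_n)$ meets $S\setminus H_n$, then for some $i$,

$$B(x,\rho_n)\subset B(s_i,4\rho_n)\subset B(x,7\rho_n).$$

Apply Lemma 2 to $B(s_i,4\rho_n)$ with $N=0$. Take for $a'$ the essential infimum of $f$ on the part of $S$ in that ball, and put $u=(a/a'+\epsilon/2)v_n$ and $\lambda(4\rho_n)^{d+1}=u_n$. Then $u_n=o(v_n)$, $\lambda^{-d}=O((\log\log n)^{d(d+2)})$, and

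$$na'u\ge\Big(1+\frac\epsilon2\Big)\frac k{d+1}\log n.$$

Summing over $i$, the total failure probability is at most $n^{-c}\le\pi_n$.

(b) We have $\hat v_n\le V_N(\rho_N)+u_N$ and $v_N/v_n\to1$. So the upper bound follows from (a), applied at $N$ with $\epsilon/2$.

For the lower bound, condition on $X_1,\dots,X_N$ and suppose $D_N\le\rho_N^2$, which fails with probability at most $1/N$. Let $x^*$ maximize $V_N(\cdot,\rho_N)$. Note that $n_j-N\sim\frac23N(\log N)^{-1/2}$. By Lemma 2 with $u=\lambda\rho_N^{d+1}=u_N/2$, the conditional probability that $V_{n_j}(x^*,\rho_N)>u_N$ is at most

$$\exp\Big(C(\log\log N)^{d(d+2)}-c\,\frac{\sqrt{\log N}}{\log\log N}\Big)=o(\pi_N).$$

Outside this event, for $n_j\le n<n_{j+1}$,

$$\hat v_n\ge u_N+V_N(x^*,\rho_N)-V_{n_j}(x^*,\rho_N)\ge V_N(\rho_N)\ge V_n(\rho_N).\qquad\square$$

We turn to the deterministic part. Fix $R>2\sqrt{K^0}$ such that the kernel in use vanishes beyond $R$. Write $\ell=\ell(v)$ and $t=t(v)$. In the next three statements, "small $v$" and $o(1)$ refer to $v\to0$, uniformly in $n$ and in the sample.

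**Lemma 3.** *Fix $h>K^0$. If $v$ is small and $V_n(R\ell)\le v$, then $D_n\le ht$.*

**Proof.** We may assume $h<2K^0$. If $D_n>ht$, there is an empty ball $\mathring B(y,r)$ with $\sigma(y)>ht-r$. If $y\in S$, then $V_n(y,R\ell)\ge c\ell^d>v$, a contradiction.

Otherwise $y=s+(r-\delta)\eta(s)$ with $ht<\delta<r$. In the chart at $s$ put $z=\ell\zeta$. For $\|\zeta\|\le R$, the lower surface of the ball has height at most

$$t\big(-h+(1+o(1))\|\zeta\|^2/4\big),\tag{13}$$

while $g(z)\ge-t(1+o(1))\|\zeta\|^2/4$. The region between these two bounds lies in $(S\setminus H_n)\cap B(s,R\ell)$. By (4), its volume is $(1+o(1))(h/K^0)^{(d+1)/2}v>v$, again a contradiction. $\square$

**Lemma 4.** *Fix $C_1>0$ and a kernel $w$ with bounds $(\alpha,\beta)$ and bias $b$. Uniformly for $|\sigma(x)|\le C_1t$,*

$$-\frac b2-\alpha\frac{V_n(x,R\ell)}v-o(1)\le F_n(x)-\frac{\sigma(x)}t\le\frac b2+\beta\frac{V_n(x,R\ell)}v+o(1).$$

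**Proof.** Define $F$ like $F_n$, with $S$ in place of $H_n$. The difference $F_n(x)-F(x)$ lies between $-\alpha V_n(x,R\ell)/v$ and $\beta V_n(x,R\ell)/v$. It remains to show that $|F(x)-\sigma(x)/t|\le b/2+o(1)$.

Use the chart in which $x=(0,-\sigma(x))$, and put $G(\zeta)=g(\ell\zeta)/t$. By symmetry, the constant $1/2$ in the definition of $F$ may be replaced by the indicator of the half-space $\{\xi\le-\sigma(x)\}$. As $t\ell^k=v$, this gives

$$F(x)=\int_{\|\zeta\|\le R}\int_0^{G(\zeta)+\sigma(x)/t}w\Big(\sqrt{\|\zeta\|^2+(t/\ell)^2y^2}\Big)\,dy\,d\zeta,$$

where the inner integral is oriented. Its limits are uniformly bounded, and $t/\ell\to0$. Furthermore,

$$\int_{\mathbb R^k}\Big|w\big(\sqrt{\|\zeta\|^2+\lambda^2}\big)-w(\|\zeta\|)\Big|\,d\zeta\to0\qquad(\lambda\to0).$$

To see this, substitute $s=\|\zeta\|^2$ and use the continuity of translations in $L^1$. The function $w$ is bounded, and the resulting weight $s^{k/2-1}$ is locally integrable. Therefore

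$$F(x)=\frac{\sigma(x)}t+\int w\bar G\,dm+o(1),$$

where $\bar G(\rho)$ is the mean of $G$ over the sphere of radius $\rho$.

By (G2), $\bar G(0)=\bar G'(0)=0$, and the Lipschitz constant of $\bar G'$ on $[0,R]$ is at most $(1+o(1))\ell^2/(rt)=1/2+o(1)$. Formula (6) now gives $|\int w\bar G\,dm|\le b/2+o(1)$. $\square$

**Proposition 3.** *Fix $\epsilon>0$ and let $v$ be small.*

(a) *If $V_n(R\ell)\le v$, then $\widehat S_n(v)$ satisfies the inclusions in (10) with $u=(K/2+\epsilon)t$, and $\widetilde S_{n,\epsilon}(v)$ satisfies them with $u=(K^++\epsilon)t$.*

(b) *In every case, $d_\mu(\widetilde S_{n,\epsilon}(v),S)\le C\mu(S\setminus H_n)$.*

**Proof.** (a) By Lemma 3, $D_n\le(K^0+\epsilon)t$. Points with $\sigma>D_n$ belong to the set (7), and points with $\sigma<-\gamma t$ do not. Lemma 4 applies to all remaining points, and they satisfy $d(x,H_n)\le D_n-\sigma(x)$ by (G1).

For $\widehat S_n(v)$, the choice of $\tau$ and Proposition 1(a) give

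$$\Big|F_n(x)-\tau-\frac{\sigma(x)}t\Big|\le\frac{b(w^*)+\alpha^*+\beta^*}2+o(1)\le\frac K2+\epsilon.$$

If $\sigma(x)>(K/2+\epsilon)t$, then $F_n(x)>\tau$ and $d(x,H_n)\le K^0t$, so $x$ is included. If $\sigma(x)<-(K/2+\epsilon)t$, then $F_n(x)<\tau$ and $x\notin H_n$, so $x$ is excluded.

For $\widetilde S_{n,\epsilon}(v)$, the outer inclusion holds because $\gamma=K^+$. If $\sigma(x)>(K^++\epsilon)t$, then $d(x,H_n)\le(K^0-K^+)t\le K^+t$. By Proposition 1(b) we also have

$$F_n(x)\ge K^++\epsilon-\frac{b(w_\epsilon)}2-\alpha_\epsilon-o(1)\ge\tau.$$

So $x$ is included.

(b) A point $x\in\widetilde S_{n,\epsilon}(v)\setminus S$ has $-K^+t\le\sigma(x)<0$ and $F_n(x)\ge\tau$. Lemma 4 then forces $V_n(x,R\ell)\ge\epsilon v/(4\beta_\epsilon)$. By Fubini's theorem and (11),

$$\mu\big(\widetilde S_{n,\epsilon}(v)\setminus S\big)\le\frac{4\beta_\epsilon}{\epsilon v}\int_{S\setminus H_n}\mu\big(\{|\sigma|\le K^+t\}\cap B(y,R\ell)\big)\,dy\le C\mu(S\setminus H_n).$$

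Finally, $S\setminus\widetilde S_{n,\epsilon}(v)\subset S\setminus H_n$. $\square$

**Proof.** (Theorems 1(a) and 3(a)) Since $\hat v_n\le u_N+\omega_d\rho_N^d\to0$, Proposition 3 applies with $v=\hat v_n$ for all large $n$. Take the event of Proposition 2(b), with an arbitrarily small tolerance $\epsilon'$. On it $R\ell(\hat v_n)\le\rho_N$, and hence $V_n(R\ell(\hat v_n))\le\hat v_n$. Also $t(\hat v_n)\le(1+\epsilon')t_n$. Proposition 3(a), (10) and the Borel–Cantelli lemma give the almost sure bounds on $\Delta$. The same inclusions and (11) give $d_\mu(\widehat S_n,S)=O(t_n)$.

For the bounds in mean we must account for the exceptional event. The event $D_N>C_0t_N$ contributes at most $r/N=o(t_n)$. Outside it, (11) gives $\hat v_n\le Cv_n(\log\log n)^k$. By (10), both estimators then have

$$\Delta\le\max\{D_n,K^0t(\hat v_n)\}\le Ct_n(\log\log n)^2.$$

This bound multiplied by $2\pi_N$ is $o(t_n)$.

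The assertions about $d_\mu(\widetilde S_{n,\epsilon},S)$ follow from Proposition 3(b) and Lemma 1. $\square$

All the lower bounds use the following occupancy estimate, which holds on any sample space.

**Lemma 5.** *Fix $\theta<1$. Consider at least $c\ell_n^{-k}$ disjoint sets, each of probability at most $\theta av_n$. Let $Y$ be the number of them that are missed by $n$ independent observations. There is $c'>0$ such that $P(Y<n^{c'})\le n^{-c'}$ for large $n$.*

**Proof.** We have $EY\ge c\ell_n^{-k}(1-\theta av_n)^n=n^{(1-\theta)k/(d+1)+o(1)}$. The indicators have nonpositive covariances, so $\operatorname{Var}Y\le EY$. Apply Chebyshev's inequality. $\square$

**Proof.** (Theorem 1(b)) We write $v,\ell,t$ for $v_n,\ell_n,t_n$, and use coordinates $(z,\xi)\in\mathbb R^k\times\mathbb R$.

*The sets.* Let $S_0$ be the set of points within distance $r'$ of the disc $\{(z,-r'):\|z\|\le r_0\}$. Choose $r'>r$ close to $r$ and $r_0>0$ small, so that $a\mu(S_0)<1$. Then $S_0\in\mathcal S_{r'}$, and its top face is $\{(z,0):\|z\|\le r_0\}$.

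Fix $0<\theta<1$ and a function $\phi$ which is admissible in (3) and vanishes beyond some $R$. Choose an even number $M\asymp\ell^{-k}$ of disjoint discs $B(z_j,R\ell)$ in $\{\|z\|\le r_0/2\}$. For $\nu\in\{-1,1\}^M$, obtain $S_\nu$ from $S_0$ by replacing the top face with the graph of

$$g_\nu(z)=\frac{\theta t}2\sum_{j=1}^M\nu_j\,\phi\big(\|z-z_j\|/\ell\big).$$

We check that $S_\nu\in\mathcal S_r$ for large $n$. It suffices that neither open ball in (2) meets the boundary, that is,

$$2r|\langle s'-s,\eta(s)\rangle|\le\|s'-s\|^2,\qquad s,s'\in\partial S_\nu.\tag{14}$$

The eigenvalues of the Hessian of $\phi(\|\cdot\|)$ are among $\phi''(\rho)$ and $\phi'(\rho)/\rho$, so they lie in $[-1,1]$. Hence $\nabla g_\nu$ is $\theta/r$-Lipschitz, and Taylor's formula gives (14) when both points are on the graph. If neither point lies in the part of the graph over $\{\|z\|\le r_0/2\}$, then (14) is inherited from $S_0$. In the remaining case $\|s-s'\|$ is bounded away from zero. There (14) follows from the same inequality for $S_0$ with $r'>r$, because points and normals have moved by $o(1)$.

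*The distributions.* Let $S_*=\bigcap_\nu S_\nu$. Then $S_\nu$ is the disjoint union of $S_*$ and sets $E_j^{\nu_j}$, one over each disc, where

$$\mu(E_j^\pm)=\theta v\int\phi_\pm\,dm\le\theta v.$$

Let $Q$ be the uniform law on $S_*$. For large $n$,

$$P_\nu=a\mu|_{S_\nu}+(1-a\mu(S_\nu))\,Q\tag{15}$$

belongs to $\mathcal P(r,a)$. We can write $P_\nu=Q_0+\sum_jQ_j^{\nu_j}$, with

$$Q_j^\pm=a\mu|_{E_j^\pm}+a\big(\theta v-\mu(E_j^\pm)\big)Q,\qquad Q_0=a\mu|_{S_*}+\big(1-a\mu(S_*)-M\theta av\big)Q.$$

These are nonnegative measures for large $n$, since $Mv\to0$. Each $Q_j^\pm$ has mass $\theta av$.

*The bound.* Take $\phi=\phi^*$ and $\theta K>2h$, and give $\nu$ the uniform prior. Generate each observation by first drawing a label in $\{0,\dots,M\}$ with the above masses, and then a point from the corresponding normalized measure. The labels are independent of $\nu$. Let $Y$ be the number of labels $j\ge1$ that are never drawn. Given the labels and the sample, the likelihood does not depend on those $Y$ signs. So every value of $\nu$ has posterior probability at most $2^{-Y}$.

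Suppose $\nu_j=1$ and $\nu'_j=-1$. By (G1), the point $(z_j,\theta Kt/2)\in\partial S_\nu$ is at distance $\theta Kt$ from $S_{\nu'}$. Thus $\mathcal L(S_\nu,S_{\nu'})>2ht$ whenever $\nu\ne\nu'$, and at most one $\nu$ can satisfy $\mathcal L(T_n,S_\nu)\le ht$. The average probability of this event is therefore at most $E2^{-Y}$, which tends to zero by Lemma 5. The formula for the minimax risk follows from this and part (a). $\square$

**Proof.** (Theorem 2) Since $D_n$ is monotone and $t_{n_{j+1}}/t_{n_j}\to1$, it suffices to bound $D_n$ along $(n_j)$. There the exceptional probabilities of Proposition 2(a) and Lemma 5 are summable. Part (a) follows from Proposition 2(a) and Lemma 3, with $v=(1+\epsilon)v_n$. The equality of the two Hausdorff distances is then (12).

(b) Put $\lambda_i(s)=(1+r\kappa_i(s))/2\in[0,1]$ and $\Pi(s)=\prod_i\lambda_i(s)$. The claim is equivalent to

$$\frac{D_n}{t_n}\to h_*:=K^0\max_{s\in\partial S}\Big(\frac{a\sqrt{\Pi(s)}}{f(s)}\Big)^{2/(d+1)}.$$

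For $h>0$ consider the cap

$$\mathcal C_n(s)=S\cap\mathring B\big(s+(r-ht_n)\eta(s),r\big).$$

Use the chart at $s$ with principal directions as axes. Near $s$, the vertical thickness of the cap over $z=\ell_n\zeta$ is

$$t_n\Big(h-\frac12\sum_i\big(\lambda_i(s)+o(1)\big)\zeta_i^2\Big)_+,\tag{16}$$

where $o(1)\to0$ as $z\to0$, uniformly in $s$.

Let $h>h_*$. By compactness there is $\epsilon>0$ such that

$$(h/K^0)^{(d+1)/2}\prod_i(\lambda_i(s)+\epsilon)^{-1/2}\ge a/f(s)+2\epsilon\qquad\text{for all }s\in\partial S.$$

If $ht_n<D_n<r$, then by (12) the part of some $\mathcal C_n(s)$ near $s$ lies in an empty ball of radius $r$. By (16) and (4), $V_n(s,\rho_n)\ge(a/f(s)+2\epsilon)v_n$ for large $n$. Since $a_n\to f$ uniformly on $\partial S$, this is impossible on the event of Proposition 2(a). So $\limsup D_n/t_n\le h_*$.

At a point of $S$ farthest from the origin all curvatures are positive, so $h_*>0$. Let $0<h<h_*$. There are $\theta<1$ and a compact neighbourhood $\Gamma\subset\partial S$ of a maximizing point on which

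$$\Pi>0\qquad\text{and}\qquad f\,(h/K^0)^{(d+1)/2}\,\Pi^{-1/2}<\theta a.$$

We claim that $\mathcal C_n(s)$ shrinks to $s$, uniformly on $\Gamma$. Suppose that, along a subsequence, $s_n\to s$ in $\Gamma$ and $x_n\to x$ with $x_n\in\mathcal C_n(s_n)$. Put $y(s)=s+r\eta(s)$. The point $x_n$ lies in the shifted ball but not in $\mathring B(y(s_n),r)$, which implies $\langle x_n-s_n,\eta(s_n)\rangle<r$. Hence $x\in S$, $\|x-y(s)\|=r$ and $x\ne s+2r\eta(s)$. By (2), the function $s'\mapsto\|y(s')-x\|^2$ on $\partial S$ has a minimum at $s$. The differential of $y$ at $s$ has eigenvalues $2\lambda_i(s)>0$, so it maps the tangent space onto itself. Therefore $y(s)-x$ is parallel to $\eta(s)$, and $x=s$. This proves the claim.

Consequently (16) describes the whole cap. For $s\in\Gamma$ and large $n$, the cap has diameter $O(\ell_n)$ and, by (4), probability at most $\theta av_n$. We can choose $c\ell_n^{-k}$ disjoint caps of this kind. By Lemma 5, one of them is empty except with probability $n^{-c'}$, and then $D_n\ge ht_n$. This proves (b).

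(c) For each unit vector $e$, let $s(e)$ maximize $\langle\cdot,e\rangle$ on $S$. Then $\eta(s(e))=e$, and (G2) gives $\|s(e)-s(e')\|\ge r\|e-e'\|$. The cap $\mathcal C_n(s(e))$ lies in a spherical cap of height $ht_n$, cut off by the supporting hyperplane. Its diameter is $O(\ell_n)$. By (13) and (4), its volume is at most

$$(1+o(1))\,2^{k/2}(h/K^0)^{(d+1)/2}v_n.$$

Suitably separated directions give $c\ell_n^{-k}$ disjoint caps. If $h<2^{-k/(d+1)}K^0$, Lemma 5 applies as before. $\square$

**Proof.** (Theorem 3(b)) We may assume $h>0$. Choose $\theta<1$ and $0<\epsilon<\min\{1,L\}$ with $\theta K^+-3\epsilon>h$. Use the sets $S_\nu$ and the laws (15), with $\phi=\psi$ from (5). Now $E_j^-=\varnothing$ and $\mu(E_j^+)=\theta v$. Let $\nu$ be uniform among the sign vectors with exactly $M/2$ positive entries. Probabilities below refer to the joint law of $\nu$ and the sample.

Let $U$ be the set of indices $j$ for which $E_j^+$ contains no observation, and let $J=\{j\in U:\nu_j=1\}$. Then $|U|=M/2+|J|$. By Lemma 5, $P(J=\varnothing)\to0$, and

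$$E|J|=\tfrac12M(1-\theta av)^n=o(M).$$

All the sets $S_\nu$ under consideration have the same volume. Hence their densities agree wherever they are positive, and the posterior is uniform on the vectors $\nu$ compatible with the sample. In other words, given the sample, $J$ is a uniformly distributed subset of $U$ of size $|U|-M/2$.

Consider the disjoint cylinders

$$A_j=\big\{(z,\xi):\ \|z-z_j\|\le\epsilon\ell,\ \ \epsilon t\le\xi+\theta K^+t/2\le2\epsilon t\big\},$$

each of volume $\omega_k\epsilon^dv$. Put $\widehat J=\{j\in U:A_j\subset T_n\}$, which depends only on the sample. If $\nu_j=-1$, then $A_j\cap S_\nu=\varnothing$. Since $t/v=\ell^{-k}\asymp M$, the hypothesis on $T_n$ gives

$$E|\widehat J|\le E|J|+\frac{E\,d_\mu(T_n,S_\nu)}{\omega_k\epsilon^dv}=o(M).$$

It follows that

$$P(J\subset\widehat J)\le P(J=\varnothing)+E\big(|\widehat J|/|U|\big)\to0.\tag{17}$$

Now suppose that $d_H(\partial T_n,\partial S_\nu)\le ht$ and $d_\mu(T_n,S_\nu)<\omega_d(r/2)^d$. Let $\nu_j=1$. The ball of radius $r$ centred at $o_j=(z_j,\theta K^+t/2-r)$ lies in $S_\nu$, so $\mathring B(o_j,r-ht)$ does not meet $\partial T_n$. Being connected, this smaller ball is either contained in $T_n$ or disjoint from it. The bound on $d_\mu$ rules out the second possibility. For large $n$, every point of $A_j$ is within distance

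$$r-\theta K^+t+2\epsilon t+\epsilon^2\ell^2/r\le r-(\theta K^+-3\epsilon)t<r-ht$$

of $o_j$. Hence $A_j\subset T_n$, and so $J\subset\widehat J$.

By Markov's inequality, the assumed bound on $d_\mu$ holds with probability tending to one. Together with (17), this gives $P(d_H(\partial T_n,\partial S_\nu)\le ht)\to0$, which proves the theorem. $\square$
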